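# A Short Proof of the OCBA Allocation Theorem, with an Explicit Error Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lin, Yücesan and Chick (2000) derived the optimal computing budget allocation (OCBA) rule as an asymptotic maximizer of the approximate probability of correct selection. They assumed that the best design is sampled so heavily that its estimation noise can be neglected. We give a short proof in their model: independent normal posteriors with fixed means, positive variances and a unique best design. One sum-of-squares identity and one normal tail bound show that the rule, given $\kappa T+C$ samples, does at least as well as every static allocation of $T$ samples. Here $C$ does not depend on $T$, and $1\le\kappa\le1+\rho$, where $\rho$ is the relative size of the neglected noise. Some such factor is necessary. As earlier work implies and we reprove, the rule has exactly the optimal error exponent only when all inferior designs have the same mean.

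**Keywords:** discrete-event simulation, ordinal optimization, computing budget allocation, ranking and selection

## 1. Introduction

When designs for a discrete-event system are compared by simulation, a limited number of runs must be shared among them. Ordinal optimization (Ho et al., 1992) exploits the fact that ranking designs is easier than estimating their performance: the probability of a wrong selection can decay exponentially in the budget (Dai, 1996). The exponent depends on how the budget is shared. Close or noisy competitors need many runs, and so does the leading design, which enters every comparison.

Chen et al. (2000) turn this intuition into the closed-form OCBA rule. They differentiate a Lagrangian for the approximate probability of correct selection (*APCS*), simplify the Karush-Kuhn-Tucker (KKT) equations by assuming that the best design receives far more samples than any other, and discard logarithmic terms. The errors of the last two steps are not estimated.

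Glynn and Juneja (2004) give a rigorous treatment by applying the KKT conditions to a large deviations rate. Their optimal allocation is implicit, and OCBA approximates it with a somewhat smaller rate (see Li and Gao, 2022). Pasupathy et al. (2014) justify rules of the OCBA type as limits of optimal allocations when the number of designs grows. Garivier and Kaufmann (2016) and Barrier et al. (2022) reduce the corresponding bandit allocation problem to a scalar equation. Cao et al. (2023) prove that *APCS* is concave and simplify its KKT equations for a large budget and many designs. Each of these routes to the rule begins by characterizing the exact optimum.

In this paper we show that the optimum need not be found at all. The rule itself supplies weights for which a single average bounds the performance of every competing allocation. The proof uses no optimality conditions, concavity, large deviations theorem or implicit equation. We i) prove the theorem of Chen et al. with an explicit factor that tends to one when the noise they neglect is small; ii) obtain it at every finite budget, and for the true probability of correct selection as well; and iii) use the same identity to show that the exact maximizers have limiting ratios close to those of the rule when that noise is small. The printed theorem omits the assumption made in its derivation. Read as a claim of exact optimality without that assumption, it is false in general, and we determine when it holds.

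The ingredients have precedents. Bounding a minimum by a weighted average is weak duality, and the use of the Cauchy-Schwarz inequality for sample allocation is classical (Stuart, 1954). The closest work we know is Qin and You (2023), who identify the dual variables at the exact optimum. These are a rescaling of our weights, and their check that the dual variables sum to one is the case $\beta=\alpha$ of Eq. (7) below. Our observation is that this identity can be used at the OCBA allocation, which need not be optimal, against an arbitrary competitor.

Section 2 fixes the model and the claim. Section 3 contains the whole proof. Section 4 compares the rule with the exact optimum and gives examples, and Section 5 concludes.

## 2. Problem Statement

There are $k\ge2$ designs, with sample means $\bar J_i$ and variances $0<\sigma_i^2<\infty$. Design $b$ has the smallest sample mean. Since the rule divides by the gaps, we assume that $\delta_{b,i}=\bar J_b-\bar J_i<0$ for all $i\ne b$.

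An *allocation* is a vector $\beta$ of $k$ positive numbers with sum one. Under a budget $T>0$, design $i$ receives $N_i=\beta_iT$ samples, and the unknown means have independent posteriors $\tilde J_i\sim N(\bar J_i,\sigma_i^2/N_i)$. As in the theorem of Chen et al. (2000), the $N_i$ are real numbers, and $\bar J_i$ and $\sigma_i$ stay fixed as the allocation varies. For $i\ne b$, put

$$
v_i(\beta)=\frac{\sigma_b^2}{\beta_b}+\frac{\sigma_i^2}{\beta_i},\qquad
R_i(\beta)=\frac{\delta_{b,i}^2}{2v_i(\beta)},\qquad
R(\beta)=\min_{i\ne b}R_i(\beta). \tag{1}
$$

For a standard normal variable $Z$ and $x\ge0$, put

$$
q(x)=P\{Z>\sqrt{2x}\}=\int_x^\infty\frac{e^{-u}}{2\sqrt{\pi u}}\,du. \tag{2}
$$

Then $P\{\tilde J_b>\tilde J_i\}=q(TR_i(\beta))$. The probability of correct selection and its Bonferroni approximation are

$$
PCS(\beta,T)=P\{\tilde J_b<\tilde J_i\text{ for all }i\ne b\},\qquad
APCS(\beta,T)=1-\sum_{i\ne b}q(TR_i(\beta)).
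$$

The probability of a union lies between the largest of the individual probabilities and their sum, so

$$
q(TR(\beta))\le1-PCS(\beta,T)\le1-APCS(\beta,T)\le(k-1)\,q(TR(\beta)). \tag{3}
$$

By (2), $-\log q(x)\sim x$ as $x\to\infty$. Hence both error terms in (3) equal $e^{-TR(\beta)+o(T)}$, and we call $R(\beta)$ the *error exponent*.

The OCBA rule is the unique allocation $\alpha$ with

$$
\frac{\alpha_i}{\alpha_j}=\left(\frac{\sigma_i/\delta_{b,i}}{\sigma_j/\delta_{b,j}}\right)^2\qquad(i,j\ne b), \tag{4}
$$

$$
\frac{\alpha_b^2}{\sigma_b^2}=\sum_{i\ne b}\frac{\alpha_i^2}{\sigma_i^2}. \tag{5}
$$

Theorem 1 of Chen et al. says that $\alpha$ asymptotically maximizes *APCS* as $T\to\infty$. If this meant only that $APCS(\alpha,T)$ approaches the maximum value, it would follow at once from (3), since *APCS* tends to one under every allocation. The substantive claim concerns the error exponent, or the budget needed to match the optimum.

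That claim is derived under the assumption $N_b\gg N_i$, which is used to drop $\sigma_b^2/N_b$ from the sum $\sigma_b^2/N_b+\sigma_i^2/N_i$. We record the relative size of the dropped term:

$$
\rho_i=\frac{\sigma_b^2/\alpha_b}{\sigma_i^2/\alpha_i},\qquad \rho=\max_{i\ne b}\rho_i. \tag{6}
$$

The assumption, as it is used, is that $\rho$ is negligible. Our bounds hold for every value of $\rho$.

## 3. A Direct Proof of the Allocation Rule

Let $\beta$ be any allocation. First, we add the variances $v_i(\beta)$ with weights $\alpha_i^2/\sigma_i^2$. By (5), the terms that involve design $b$ add up to $\alpha_b^2/\beta_b$. Therefore

$$
\sum_{i\ne b}\frac{\alpha_i^2}{\sigma_i^2}\,v_i(\beta)=\sum_{i=1}^k\frac{\alpha_i^2}{\beta_i}=1+D(\alpha,\beta),
\qquad D(\alpha,\beta)=\sum_{i=1}^k\frac{(\alpha_i-\beta_i)^2}{\beta_i}\ge0. \tag{7}
$$

The second equality follows by expanding the squares. Multiply (7) by $R(\beta)$ and use $R(\beta)v_i(\beta)\le\delta_{b,i}^2/2$ to get

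$$
\bigl(1+D(\alpha,\beta)\bigr)R(\beta)\le\sum_{i\ne b}\frac{\alpha_i^2\delta_{b,i}^2}{2\sigma_i^2}. \tag{8}
$$

Second, (4) says that $c=\alpha_i\delta_{b,i}^2/(2\sigma_i^2)$ is the same for all $i\ne b$. The right side of (8) is thus $c(1-\alpha_b)$. Also $v_i(\alpha)=(1+\rho_i)\sigma_i^2/\alpha_i$, so $R_i(\alpha)=c/(1+\rho_i)$ and $R(\alpha)=c/(1+\rho)$. Hence

$$
R(\beta)\le(1-\alpha_b)(1+\rho)\,R(\alpha). \tag{9}
$$

This settles the error exponent.

Third, we pass to finite budgets. Shifting the variable of integration in (2) gives $q(x+h)\le e^{-h}q(x)$ for $h\ge0$. Take $h=\log(k-1)$. If $T'R(\alpha)\ge TR(\beta)+\log(k-1)$, then (3) gives

$$
1-APCS(\alpha,T')\le(k-1)\,q(T'R(\alpha))\le q(TR(\beta))\le1-PCS(\beta,T). \tag{10}
$$

By (9), the condition holds for $T'=(1-\alpha_b)(1+\rho)T+\log(k-1)/R(\alpha)$. We have proved the following.

**THEOREM 1.** *In the model of Section 2, let $\alpha$ be the OCBA allocation (4)–(5), and put*

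$$
\kappa=(1-\alpha_b)(1+\rho)\le1+\rho,\qquad C=\frac{\log(k-1)}{R(\alpha)}.
$$

*Then, for every allocation $\beta$ and every $T>0$,*

*(a) $R(\beta)\le\kappa R(\alpha)$;*

*(b) $APCS(\alpha,\kappa T+C)\ge PCS(\beta,T)\ge APCS(\beta,T)$.*

*In particular, as $T\to\infty$, the rule needs at most $(1+\rho+o(1))T$ samples to match the largest APCS, or the largest PCS, attainable with $T$ samples. It is therefore asymptotically optimal in the regime $\rho\to0$, $C/T\to0$.*

*Remark 1.* Eq. (5) can be written as $\alpha_b=\sum_{i\ne b}\alpha_i\rho_i$, so

$$
\kappa=1+\sum_{i\ne b}\alpha_i(\rho-\rho_i)\ge1.
$$

Solving (4) and (5) gives

$$
\rho_i=\frac{\sigma_b\,\delta_{b,i}^{-2}}{\bigl(\sum_{j\ne b}\sigma_j^2\,\delta_{b,j}^{-4}\bigr)^{1/2}}. \tag{11}
$$

Thus $\kappa=1$ when all gaps are equal. For $k=2$ we also have $C=0$, and we recover the classical fact that $N_1/N_2=\sigma_1/\sigma_2$ is optimal at every budget. If instead $k$ grows while the $\sigma_i$ and $|\delta_{b,i}|$ stay between fixed positive bounds, then (11) gives $\rho=O(k^{-1/2})$.

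*Remark 2.* The assumption $N_b\gg N_i$ can also be taken literally, as $\alpha_i\le\eta\alpha_b$ for all $i\ne b$, with $\eta\to0$. This suffices if either the variance ratios or the number of designs stays bounded. In the first case, use $\rho\le\eta\max_{i\ne b}\sigma_b^2/\sigma_i^2$.

In the second case, choose $i$ with $\rho_i=\rho$. Remark 1 gives $\alpha_b\le(1-\alpha_b)\rho$, that is, $1+1/\rho\le1/\alpha_b$. Therefore

$$
v_i(\alpha)=\frac{\sigma_b^2}{\alpha_b}\Bigl(1+\frac1\rho\Bigr)\le\frac{\sigma_b^2}{\alpha_b^2}\le\frac{v_i(\beta)}{\alpha_b^2},
$$

and $R(\beta)\le R_i(\beta)\le\alpha_b^{-2}R_i(\alpha)=\alpha_b^{-2}R(\alpha)$. So (a) and (b) also hold with $\kappa$ replaced by $\alpha_b^{-2}$, which is at most $(1+(k-1)\eta)^2$. Example 3 shows that the literal assumption is insufficient when neither quantity is bounded.

*Remark 3.* *APCS* increases in each $N_i$, so rounding the rule up to integers preserves (b) at a cost of fewer than $k$ samples. Competitors that leave a design unsampled are covered too. Setting $R_i(\beta)=0$ when $\beta_b\beta_i=0$ extends *APCS* continuously to the closed simplex, and the comparison of *APCS* values in (b) extends with it. On the boundary $APCS\le1/2$, so for large $T$ maximizers exist and have positive entries.

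## 4. Comparison with the Exact Optimum and Examples

Theorem 1 compares performance. We now compare the allocations themselves. Nothing in this section is needed for Theorem 1.

### 4.1. The Exact Optimum

Glynn and Juneja (2004) characterize the allocation with the best exponent by (5) together with equality of all the $R_i$. We construct such an allocation from $\alpha$, using an unequal-variance form of the scalar equation of Barrier et al. (2022, Proposition 8), and then verify its optimality directly.

For $s>\rho$, define an allocation $\alpha^*$ by

$$
\frac{\alpha_i^*}{\alpha_b^*}=\frac1{s-\rho_i}\cdot\frac{\alpha_i}{\alpha_b}\qquad(i\ne b). \tag{12}
$$

Then $v_i(\alpha^*)=s\sigma_b^2/(\rho_i\alpha_b^*)$. By (11), $\rho_i\delta_{b,i}^2$ does not depend on $i$, so all the $R_i(\alpha^*)$ are equal. Moreover, $\alpha^*$ satisfies (5) exactly when

$$
\sum_{i\ne b}\frac{\alpha_i^2}{\sigma_i^2}\left(\frac1{(s-\rho_i)^2}-1\right)=0. \tag{13}
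$$

The left side is continuous for $s>\rho$, tends to $+\infty$ as $s\downarrow\rho$, and is at most zero at $s=1+\rho$. It is positive whenever $\rho<s\le1$. So (13) has a root with $\max(1,\rho)<s\le1+\rho$, and we fix this $s$. In particular, $|s-\rho_i-1|\le\rho$ for all $i\ne b$.

Eqs. (7) and (8) used only (5), so they hold with $\alpha^*$ in place of $\alpha$. Substitute $\delta_{b,i}^2/2=R(\alpha^*)v_i(\alpha^*)$ on the right of (8), and evaluate the sum by (7) with $\beta=\alpha^*$. This gives

$$
\bigl(1+D(\alpha^*,\beta)\bigr)R(\beta)\le R(\alpha^*)\qquad\text{for every allocation }\beta. \tag{14}
$$

Hence $\alpha^*$ is the unique maximizer of $R$. The same argument applies to any allocation that satisfies (5) and has equal $R_i$, so there is only one such allocation.

Now suppose that $PCS(\beta,T)\ge APCS(\alpha^*,T)$, as is the case when $\beta$ maximizes *APCS* or *PCS*. Then

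$$
TR(\alpha^*)\le TR(\beta)+\log(k-1).
$$

Otherwise (10), which is valid for any two allocations, would apply to $\alpha^*$ and $\beta$ with $T'=T$. Its middle inequality would be strict because $q$ is strictly decreasing, and this contradicts the supposition. With $C^*=\log(k-1)/R(\alpha^*)$, Eq. (14) now gives $T-C^*\le T/(1+D(\alpha^*,\beta))$. For $T>C^*$ this means $D(\alpha^*,\beta)\le C^*/(T-C^*)$. Also $\sum_i(\beta_i-\alpha_i^*)^2\le D(\alpha^*,\beta)$, since each $\beta_i\le1$.

Finally, (12) shows that $\alpha^*=\alpha$ if and only if $s-\rho_i=1$ for all $i\ne b$. By (13) this happens exactly when the $\rho_i$ are equal, and by (11) exactly when the gaps are equal. This proves our second result.

**THEOREM 2.** *In the model of Section 2, exactly one allocation $\alpha^*$ satisfies (5) and has all $R_i$ equal. It is the unique maximizer of $R$, and the following hold.*

*(a) For $T>C^*$, every allocation $\beta$ that maximizes APCS or PCS at budget $T$ satisfies*

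$$
\sum_{i=1}^k(\beta_i-\alpha_i^*)^2\le\frac{C^*}{T-C^*}.
$$

*(b) The OCBA allocation $\alpha$ satisfies*

$$
\left|\frac{\alpha_i/\alpha_b}{\alpha_i^*/\alpha_b^*}-1\right|\le\rho\qquad(i\ne b).
$$

*(c) If all gaps $\delta_{b,i}$ are equal, then $\alpha=\alpha^*$. Otherwise $R(\alpha)<R(\alpha^*)$.*

Thus the maximizers of *APCS* converge as $T\to\infty$. Their limit satisfies (5) exactly, and it satisfies (4) up to a factor $1+O(\rho)$ as $\rho\to0$.

### 4.2. Examples

*Example 1. Unequal Gaps*

Let $k=3$, $b=1$, all $\sigma_i=1$, $\delta_{1,2}^2=27$ and $\delta_{1,3}^2=32$. The allocation $(5,4,3)/12$ satisfies (5) and has $R_2=R_3=5/2$, so it is $\alpha^*$. The maximizers of *APCS* therefore have $N_2/N_3\to4/3$, whereas (4) prescribes $32/27$. Letting $T\to\infty$ does not by itself make the rule exact.

*Example 2. Equally Spaced Means*

Experiments 1 and 5 of Chen et al. (2000) have equal variances and gaps proportional to $1,\dots,k-1$, with $k=10$ and $k=100$. Put $A=\sum_{i=1}^{k-1}i^{-2}$ and $B=(\sum_{i=1}^{k-1}i^{-4})^{1/2}$. Then $\alpha_b=B/(A+B)$ and $\rho=1/B$.

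| $k$ | $A$ | $B$ | $\rho$ | $\kappa$ |
|---|---|---|---|---|
| 10 | 1.540 | 1.040 | 0.961 | 1.171 |
| 100 | 1.635 | 1.040 | 0.961 | 1.199 |

Although $\rho$ is far from small, Theorem 1 shows that no static allocation has an asymptotic speedup factor above 1.2 over the rule in either case.

*Example 3. Many Designs and Very Unequal Variances*

Let $k=m+2$, $b=1$ and $\sigma_1=1$. Let $\sigma_2=1/m$ and $\delta_{1,2}^2=1/m$, and let $\sigma_i=|\delta_{1,i}|=1$ for $i\ge3$. The rule is proportional to $(\sqrt{m+1},\,1/m,\,1,\dots,1)$. As $m\to\infty$, both $\max_{i\ne b}\alpha_i/\alpha_b$ and $\alpha_b$ tend to zero.

We have $R(\alpha)\le R_2(\alpha)\le\alpha_b/(2m)$. On the other hand, $\beta=(\frac13,\frac13,\frac1{3m},\dots,\frac1{3m})$ has $R(\beta)\ge1/(12m)$. Hence $R(\beta)/R(\alpha)\to\infty$. In this generality, the assumption $N_b\gg N_i$ has to take the variances into account, as (6) does.

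## 5. Conclusions

In the independent normal model with fixed parameters, the OCBA theorem follows from one weighted sum. Eq. (5) makes that sum equal to one plus a sum of squares, and Eq. (4) evaluates the resulting bound. The rule is optimal up to a budget factor $\kappa\le1+\rho$ and an additive constant, and its exponent is exactly optimal precisely when the gaps are equal.

Like the original theorem, these results concern static allocations. Sequential procedures that re-estimate the parameters need a separate analysis, and their error probabilities need not decay exponentially (Wu and Zhou, 2018; Li and Wan, 2026).
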